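# Individual Causal Inference With log log N Outcomes in Generic Analytic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many related outcomes a short panel must contain to remove a continuous unobserved confounder when no functional form is known. The panel has $N$ individuals, two periods and $K$ auxiliary outcomes per period, which may be binary. The outcomes and the treatment are independent given $f$ bounded unobserved characteristics, and overlap holds. The response functions of the auxiliary outcomes are unknown, analytic and generic, meaning that the results hold for almost every arbitrarily small random perturbation of them.

We prove that $K=f(f+1)\log_2\log N+O(1)$ outcomes suffice. If the outcome regressions and inverse propensity scores lie in the same analytic class, a linear instrumental variables regression on interactions of the outcomes estimates the average treatment effect at rate $N^{-1/2+o(1)}$. The implied individual estimates have root mean square conditional bias $N^{-1/4+o(1)}$. The order $\log\log N$ is necessary: with binary outcomes and $K\le c\log_2\log N$, $c<f/2$, no estimator attains a polynomial rate uniformly, even with known response functions. We also find the minimax exponent for rougher regressions and propensity scores. A power of $\log\log N$ outcomes suffices for Gevrey response functions, and for average effects when the shocks have an unknown dependence graph of bounded degree.

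## 1 Introduction

Treatment effects in observational panels are often estimated under a factor model, in which a few unobserved characteristics drive both the outcomes and selection into treatment. Microeconomic panels are seldom long enough to recover these characteristics from the history of one outcome. Tian (2023) observed that related outcomes can stand in for the missing periods. Tian's estimator regresses the outcome of interest on pretreatment outcomes within each treatment group, with the other outcomes as instruments. Its justification rests on linearity, and nonlinear outcomes are left as an open problem. The problem already arises in that paper's application, where most outcomes are counts of hospital visits that are usually zero.

Two approaches dispense with functional form. The first keeps the number of measurements fixed and assumes that they are complete for the confounder (Hu and Schennach, 2008; Miao et al., 2018; Deaner, 2018; Ishimaru, 2026). Finitely many binary outcomes cannot be complete for a continuous confounder. The second uses enough measurements to locate each individual in the latent space (Feng, 2026; Deaner et al., 2026). Its root-$N$ theory lets the number of measurements grow like a power of $N$.

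The main contribution of this paper is to show that, for generic analytic response functions, the number of outcomes needed for a nearly parametric rate is of exact order $\log\log N$. The reason is that $K$ conditionally independent outcomes give unbiased measurements of all $2^K$ products of their response functions. If the same outcome is measured repeatedly, most of these products coincide. If the outcomes are generic, the products span exponentially many directions, and we prove that they do so stably enough to withstand sampling error.

The result has several consequences. First, Tian's estimator needs only interaction terms and a ridge penalty of $1/N$ to work nonparametrically. It attains the minimax exponent for the average effect over a whole scale of smoothness classes, without knowing the class. Second, within the generic class, the identified set shrinks doubly exponentially in $K$. Third, different outcomes are exponentially more informative than repetitions. A fixed list of binary outcomes with time-invariant response functions must be observed for a power of $\log N$ periods to give any polynomial rate.

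The price is strong smoothness and genericity. The results are asymptotic, and we do not obtain an exact root-$N$ normal limit.

Section 2 states the results and compares them with earlier work. Section 3 concludes. All proofs are in the appendix.

## 2 Theory

### 2.1 Set Up

Each individual has unobserved characteristics $\mu\in U=[-r,r]^f$ and a treatment status $D\in\{0,1\}$. Before treatment we observe outcomes $W=(W_1,\dots,W_K)$. Afterwards we observe the outcome of interest $Y=Y^D$ and further outcomes $Z=(Z_1^D,\dots,Z_K^D)$. Superscripts denote potential outcomes, so the treatment may affect every posttreatment outcome. The data are $N$ independent copies of $(D,W,Z,Y)$. Write
$$a_k(\mu)=\mathbb E(W_k\mid\mu),\quad b_k^d(\mu)=\mathbb E(Z_k^d\mid\mu),\quad g_d(\mu)=\mathbb E(Y^d\mid\mu),\quad e_d(\mu)=\mathbb P(D=d\mid\mu).$$
We call $a_k$ and $b_k^d$ the response functions. As in Tian (2023), the individual treatment effect is $\tau(\mu)=g_1(\mu)-g_0(\mu)$. The average effect is $\bar\tau=\mathbb E\tau(\mu)$. A constant $M\ge6$ is fixed throughout.

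**Assumption 1.** For $d\in\{0,1\}$, almost surely:

1. $D,Y^d,W_1,\dots,W_K,Z_1^d,\dots,Z_K^d$ are mutually independent given $\mu$;
2. each outcome has conditional second moment at most $M^2$;
3. $e_d(\mu)\ge1/M$.

**Remark 1.** The distribution of $\mu$ on $U$ is unrestricted. Outcomes may be discrete, and their variances may depend on $\mu$. In a longer panel, $k$ can index outcome–period pairs. Part 1 excludes the within-period correlation that Tian (2023) permits, and Section 2.5 relaxes it.

We consider two smoothness classes, defined by one-variable bases.

- **Case (A), analytic.** Here $0<r<1$ and $p_j(x)=x^j$.
- **Case (G), Gevrey.** Here $r=1$ and $p_j(x)=e^{-j^\theta}T_j(x)$, where $0<\theta<1$ and $T_j$ is the Chebyshev polynomial.

For a multi-index $j$, let $p_j(u)=\prod_{i\le f}p_{j_i}(u_i)$. Let $\mathcal H$ be the space of real series $h=\sum_jh_jp_j$ with $\|h\|_{\mathcal H}=\sum_j|h_j|<\infty$. In both cases,
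$$\sup_U|h|\le\|h\|_{\mathcal H},\qquad\|h\tilde h\|_{\mathcal H}\le\|h\|_{\mathcal H}\|\tilde h\|_{\mathcal H}.$$
In case (G), the second inequality follows from $2T_iT_j=T_{i+j}+T_{|i-j|}$ and $(i+j)^\theta\le i^\theta+j^\theta$. The first and second derivatives of $h$ on $U$ are bounded by a constant times $\|h\|_{\mathcal H}$.

**Remark 2.** The coordinates of $\mu$ are arbitrary. After a conformal change of each coordinate, case (A) covers any family of real functions on a cube with uniformly bounded holomorphic extensions to a common complex neighbourhood. Case (G) contains smooth bump functions, so the results do not depend on analytic continuation.

The regressions $g_d$ and the selection rule may be rougher than the response functions. Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $\mu$. For $\alpha\in[0,1]$, write $g\in\mathcal H^\alpha$ if for every $t\in(0,1]$ there is an $h\in\mathcal H$ with
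$$\|h\|_{\mathcal H}\le Mt^{\alpha-1},\qquad\|g-h\|_2\le Mt^\alpha.\tag{1}$$

**Assumption 2.** For $d\in\{0,1\}$, $g_d\in\mathcal H^\alpha$ and $1/e_d\in\mathcal H^\beta$, where $\alpha,\beta\in[0,1]$.

**Remark 3.** An exponent of $0$ adds nothing to Assumption 1. An exponent of $1$ covers the ball of radius $M$ in $\mathcal H$. In case (A), truncation shows that a power series converging absolutely on the closed polydisc of radius $r^{1-\alpha}$ lies in $\mathcal H^\alpha$, for $M$ large enough.

For given response functions, $\mathcal P_K(\alpha,\beta)$ denotes the set of all distributions satisfying Assumptions 1 and 2. It remains to say which response functions are generic.

**Assumption 3.** For arbitrary $\bar a_k\in\mathcal H$ and $\delta>0$ with $\|\bar a_k\|_{\mathcal H}+2^f\delta\le M$,
$$a_k=\bar a_k+\delta\sum_j\frac{\xi_{kj}}{\prod_{i\le f}(1+j_i)^2}\,p_j,\qquad k=1,2,\dots,$$
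where the $\xi_{kj}$ are independent and uniform on $[-1,1]$. The sequences $(b_k^0)$ and $(b_k^1)$ have the same form. Dependence among the three sequences is unrestricted.

**Remark 4.** The response functions are drawn once, are common to all individuals, and have norm at most $M$. The baselines may be linear or identical, and $\delta$ may be arbitrarily small. This follows the idea of prevalence in Hunt et al. (1992). The estimator uses neither the baselines nor the perturbation.

### 2.2 Completeness

For $S\subseteq\{1,\dots,K\}$, let $a_S=\prod_{k\in S}a_k$, with $a_\varnothing=1$. Let $\boldsymbol a=(a_S)_S$, and define $\boldsymbol b^d$ likewise. Unmarked norms are Euclidean or operator norms.

We call $a_1,\dots,a_K$ **$(B,\eta)$-complete** if for every $h\in\mathcal H$ there is a $\gamma\in\mathbb R^{2^K}$ with
$$\|\gamma\|\le B\|h\|_{\mathcal H},\qquad\sup_U|\boldsymbol a'\gamma-h|\le\eta\|h\|_{\mathcal H}.$$
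This replaces the rank condition of the linear model. It is preserved when functions are added to the list.

**Theorem 1.** Under Assumption 3 there are nonrandom $K_0(y)$ and $B(y)$ such that, for all large $y$, the first $K_0(y)$ functions $a_k$ are $(B(y),e^{-y})$-complete with probability at least $1-1/y$. Almost surely, this completeness holds for all sufficiently large $y$. One can take
$$\begin{aligned}\text{(A)}\quad&K_0(y)=f(f+1)\log_2y+O(1),&&\log B(y)=O\big(y^{f/(f+1)}\log^2y\big);\\ \text{(G)}\quad&K_0(y)=O\big((\log y)^{2+3/\theta}\big),&&\log B(y)=o(y/\log y).\end{aligned}$$
The constants depend only on $f,r,\theta,M,\delta$. The same holds for $(b_k^0)$ and $(b_k^1)$.

**Remark 5.** When $f=1$, products of $u,u^2,u^4,\dots,u^{2^{K-1}}$ give every monomial of degree below $2^K$. Generic linear independence follows from this example. Estimation, however, needs accuracy $N^{-1/2}$ with coefficients of size $N^{o(1)}$, and a direct determinant bound gives coefficients larger than any power of $N$. The proof instead uses the determinant to count the badly conditioned directions. Each fresh block of outcomes repairs all but a small fraction of those that remain.

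### 2.3 Estimation

Let $\phi(W)=(\prod_{k\in S}W_k)_S$ collect all interactions of the pretreatment outcomes, and define $\phi(Z)$ likewise. With $\mathbb E_N$ denoting the sample mean, put
$$\widehat\Omega_d=\mathbb E_N[1\{D=d\}\phi(Z)\phi(W)'],\quad\widehat\omega_d=\mathbb E_N[1\{D=d\}\phi(Z)Y],\quad\bar\phi=\mathbb E_N\phi(W),$$
$$\widehat\gamma_d=\arg\min_\gamma\big\{\|\widehat\Omega_d\gamma-\widehat\omega_d\|^2+N^{-1}\|\gamma\|^2\big\}.\tag{2}$$
The individual and average estimators are
$$\widehat\tau(w)=\phi(w)'(\widehat\gamma_1-\widehat\gamma_0),\qquad\widehat\tau=\bar\phi'(\widehat\gamma_1-\widehat\gamma_0).$$

The individual estimator has small conditional bias, but its variance may be large. For binary $W$ we therefore also estimate the best predictor $\tau^*(w)=\mathbb E[\tau(\mu)\mid W=w]$. Let $\widehat F(w)$ be $\widehat\tau$ computed with $Y1\{W=w\}$ in place of $Y$, and let $\widehat P(w)$ be the sample frequency of $w$. Define $\widetilde\tau(w)$ as $\widehat F(w)/\widehat P(w)$ truncated to $[-\log N,\log N]$, and as zero in empty cells.

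Set $K_N^*=K_0(\tfrac12\log N)$. In case (A), $K_N^*=f(f+1)\log_2\log N+O(1)$.

**Theorem 2.** Suppose $K_N^*\le K\le\sqrt{\log N}$. For almost every realisation in Assumption 3, the following hold with probability tending to one, uniformly over $\mathcal P_K(\alpha,\beta)$. Expectations refer to a new individual, with the sample held fixed.

1. $|\widehat\tau-\bar\tau|\le N^{-(\alpha+\beta)/4+o(1)}$.
2. $\big\|\mathbb E[\widehat\tau(W)\mid\mu]-\tau(\mu)\big\|_2\le N^{-\alpha/4+o(1)}$.
3. If $W$ is binary, then $\mathbb E|\widetilde\tau(W)-\tau^*(W)|\le N^{-(\alpha+\beta)/4+o(1)}$. Moreover, $\mathbb E[(\tau^*(W)-\tau(\mu))^2]=O(K^{-\alpha})$.

When $\alpha=\beta=1$, the average effect and the best predictor are both estimated at rate $N^{-1/2+o(1)}$. When $\alpha=1$ and selection is arbitrary subject to overlap, the rate is $N^{-1/4+o(1)}$. For any $\alpha>0$, $\widetilde\tau(W)$ is consistent for the individual's own effect, at a rate governed by $K$.

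**Remark 6.** Surplus outcomes can be discarded, so the upper bound on $K$ is harmless. In case (A), any permitted $K$ with $K/\log\log N\to\infty$ works without knowledge of $f$. At $K=K_N^*$, problem (2) has only a power of $\log N$ regressors in that case.

### 2.4 Number of Outcomes

The following lower bounds do not require genericity. They hold even if the response functions are known.

**Theorem 3.** Fix any response functions with values in $[0,1]$ and $\mathcal H$-norm at most $M$, and restrict attention to binary outcomes. There are constants $c,C>0$, depending only on $f,r,\theta,M$, with the following properties.

1. Let $q\le4^K$ be the dimension of the span of the products $a_Sb^1_{S'}$. Two distributions in $\mathcal P_K(1,1)$ have the same law of $(D,W,Z,Y)$ and average effects at least $\exp(-Cq^{1/f})$ apart.
2. If the response functions take values in $[1/M,1-1/M]$, then every estimator $\check\tau$ satisfies
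$$\sup_{\mathcal P_K(\alpha,\beta)}\mathbb P\Big(|\check\tau-\bar\tau|\ge c\,(KN^{1/4})^{-(\alpha+\beta)}\Big)\ge\tfrac14.$$

Consider generic analytic response functions satisfying these bounds, and let $\alpha+\beta>0$. Since $\mathcal P_K(1,1)\subseteq\mathcal P_K(\alpha,\beta)$, no polynomial rate is uniformly attainable when $\limsup K/\log_2\log N<f/2$. Once $K\ge K_N^*$, the minimax exponent is $(\alpha+\beta)/4$. It keeps this value for all larger $K=N^{o(1)}$.

**Remark 7.** Part 1 also shows that genericity cannot be dropped. With affine response functions, $q\le(2K+1)^f$, so a polynomial rate for nonlinear $g_d$ requires $K$ of order at least $\log N$. If the auxiliary outcomes consist of $k_0$ response functions, each repeated at most $T$ times, then $q\le(T+1)^{k_0}$. A polynomial rate then requires $T$ of order at least $(\log N)^{f/k_0}$.

There is a corresponding statement for fixed $K$.

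**Proposition 1.** In case (A) with $\alpha+\beta>0$, there is a $c>0$ such that the following holds for all large $K$, with $y=c\,2^{K/(f(f+1))}$. Consider all models satisfying Assumptions 1 and 2 whose three lists of response functions have norms at most $M$ and are $(B(y),e^{-y})$-complete. Any two such models with the same observable law have average effects within $e^{-(\alpha+\beta)y/3}$. Under Assumption 3, the completeness requirement holds with probability at least $1-3/y$.

Within this class the identified set therefore shrinks doubly exponentially in $K$. By Theorem 3, it cannot shrink faster than doubly exponentially in the worst case.

### 2.5 Dependent Shocks

An outcome's shock may be correlated with its own lag, with a few other outcomes, or with treatment. A *dependency graph* is a graph on a set of random variables in which any two disjoint subsets with no edge between them are independent.

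Suppose $K=IK_N^*$ for an integer $I$. Divide the pretreatment outcomes uniformly at random into $I$ numbered groups of equal size. Independently, do the same for the auxiliary posttreatment outcomes. Compute $\widehat\tau$ from each pair of groups with the same number, and take the median.

**Proposition 2.** Replace part 1 of Assumption 1 by the following condition. For each $d$, the listed variables have, conditionally on $\mu$, an unknown dependency graph that does not vary with $\mu$, has degree at most a fixed $\Delta$, and has no edge between $D$ and $Y^d$. Keep the rest of Assumptions 1–3. If $I/K_N^*\to\infty$ and $K\le\sqrt{\log N}$, the median is within $N^{-(\alpha+\beta)/4+o(1)}$ of $\bar\tau$ with probability tending to one. The probability includes the perturbation and the random division.

In case (A), slightly more than $(\log\log N)^2$ outcomes are thus enough, and the graph need not be estimated.

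### 2.6 Related Methods

**Proxies and bridge functions.** The function $\phi(W)'\gamma$ is an approximate bridge function in the sense of the literature following Miao et al. (2018) and Deaner (2018). Imbens et al. (2021) use regularised GMM for bridge functions in linear factor models. Zhou et al. (2020) obtain identification from conditionally independent outcomes that are all affected by treatment. Our passage from completeness to rates is a Tikhonov argument related to the source-condition analysis of Bennett et al. (2023). The new ingredient is Theorem 1, which establishes the required quantitative completeness for very few outcomes.

**Long panels.** Feng (2026) and Deaner et al. (2026) need much less smoothness than we do and obtain asymptotic normality, using polynomially many measurements. Chernozhukov et al. (2013) give conditions under which identified sets in nonseparable panels shrink exponentially in the number of periods. Proposition 1 gains a second exponential from differences among the response functions.

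**Finite mixtures.** Allman et al. (2009) show that $2\lceil\log_2n\rceil+1$ binary variables generically identify $n$ latent classes. This is the closest antecedent of our counting argument. Gordon et al. (2023) bound the least singular value of the matrix of all products of $n-1$ separated variables, and remark that logarithmically many typically suffice. Bhaskara et al. (2014) and Anderson et al. (2014) bound singular values for randomly perturbed products of fixed order, the latter through polynomial anticoncentration. Here the confounder is continuous, the order of the products grows, and the loss from conditioning must be smaller than every power of $N$.

### 2.7 Inference

Let $H_N=\exp(\log N/\log\log N)$ and define
$$\mathcal G_d=\big\{\gamma:\ \|\gamma\|\le H_N,\ \|\widehat\Omega_d\gamma-\widehat\omega_d\|\le H_NN^{-1/2}\big\},$$
$$\mathrm{CI}=\big\{\bar\phi'(\gamma_1-\gamma_0)+x:\ \gamma_d\in\mathcal G_d,\ |x|\le H_NN^{-1/2}\big\}.$$
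The endpoints of this interval solve convex programs.

**Proposition 3.** Under the conditions of Theorem 2, $\mathbb P(\bar\tau\in\mathrm{CI})\to1$ uniformly over $\mathcal P_K(1,0)$. For every $\beta\in[0,1]$, its length is at most $N^{-(1+\beta)/4+o(1)}$ with probability tending to one, uniformly over $\mathcal P_K(1,\beta)$.

The interval is conservative. Its coverage needs no smoothness of the selection rule, and its length adapts to that smoothness.

## 3 Conclusion

With conditionally independent outcomes and generic analytic response functions, a panel needs only of order $\log\log N$ outcomes to reach the minimax exponent for the average treatment effect. For binary outcomes, this order is necessary.

Several questions remain. First, the threshold constant lies between $f/2$ and $f(f+1)$, and we have not determined it. Second, we do not know whether the factor $N^{o(1)}$ can be removed. Third, the argument does not cover response functions with only finitely many derivatives. Fourth, the constants deteriorate as $\delta\to0$, and finite-sample performance has not been examined.

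## Appendix A: Proofs

Constants $c,C$ may change from line to line. For $m\ge2$, let $n=m^f$, and let $\Pi h\in\mathbb R^n$ collect the coefficients of $h$ with indices in $\{0,\dots,m-1\}^f$. Let $\mathcal H_m$ be the span of the corresponding basis functions, identified with $\mathbb R^n$. Then $\|\Pi h\|\le\|h\|_{\mathcal H}$, and
$$\Pi h=0\ \Longrightarrow\ \sup_U|h|\le\eta_m\|h\|_{\mathcal H},\tag{3}$$
where $\eta_m=r^m$ in case (A) and $\eta_m=e^{-m^\theta}$ in case (G). For a matrix $G$ with $n$ rows, write $\sigma_{\min}(G)=\min_{\|v\|=1}\|G'v\|$.

We use the inequality of Brudnyi and Ganzburg (1973). If $Q\subset\mathbb R^p$ is a convex body, $F\subseteq Q$ has positive volume, and $P$ is a real polynomial of degree at most $\ell$, then
$$\sup_Q|P|\le\big(4p\,|Q|/|F|\big)^\ell\sup_F|P|.\tag{4}$$

The first lemma transfers good conditioning from one specially chosen list of functions to a generic list.

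**Lemma 1.** Suppose $h_1,\dots,h_k\in\mathcal H_m$ have $\mathcal H$-norm at most one. Suppose the matrix with columns $\Pi\prod_{i\in S}h_i$, $|S|\le s$, has $\sigma_{\min}\ge e^{-L_0}$, where $1\le s\le k$ and $L_0\ge0$. Then under Assumption 3, for every integer $J\ge1$, the matrix with columns $\Pi a_S$, $S\subseteq\{1,\dots,Jk\}$, satisfies
$$\sigma_{\min}\ge\exp\big\{-CJn^{1/J}s(L_0+k)\big\}$$
with probability at least $1-J/n^2$.

*Proof.* The hypothesis implies $n\le2^k$. Put $A=(1+M^2)^{k/2}$. Condition throughout on the perturbation coefficients with indices outside $\{0,\dots,m-1\}^f$.

*Step 1: one block and a fixed subspace.* For a block of $k$ response functions, write $a_i=\tilde a_i+X_i$. Here $\tilde a_i$ is fixed with $\|\tilde a_i\|_{\mathcal H}\le M$. The vector $X=(X_1,\dots,X_k)$ is uniform on a centred box $Q\subset\mathcal H_m^k=\mathbb R^{nk}$ whose half-widths are at least $\delta n^{-2}$.

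Let $G(x)$ have columns $\Pi\prod_{i\in S}(\tilde a_i+x_i)$, $|S|\le s$. The Frobenius norm bound gives $\|G(X)\|\le A$. Fix an $n\times q$ matrix $E$ with orthonormal columns, and set
$$P(x)=\det\big(E'G(x)G(x)'E\big).$$
This is a nonnegative polynomial of degree at most $2qs$.

Take $R=4sM2^{k/2}e^{L_0}$ and $x^*=R(h_1,\dots,h_k)$. After division by $R^{|S|}$, column $S$ of $G(x^*)$ differs from $\Pi\prod_{i\in S}h_i$ by at most
$$(1+M/R)^s-1\le2sM/R.$$
There are at most $2^k$ columns, so the rescaled matrix has $\sigma_{\min}\ge e^{-L_0}/2$. Undoing the rescaling can only increase $GG'$ in the positive semidefinite order. Hence $P(x^*)\ge(e^{-L_0}/2)^{2q}$.

We have $x^*\in\lambda Q$ for $\lambda=\max\{1,Rn^2/\delta\}$. Chebyshev's bound on the growth of a polynomial outside $[-1,1]$, applied on the line through $0$ and $x^*$, gives $P(x^*)\le(2\lambda)^{2qs}\sup_QP$. By (4), the set on which $P<(4n^3k)^{-2qs}\sup_QP$ occupies at most a fraction $n^{-2}$ of $Q$. Thus, with probability at least $1-n^{-2}$,
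$$P(X)^{1/2}\ge(e^{-L_0}/2)^q(8\lambda n^3k)^{-qs}.$$
On this event, the singular values $\sigma_1,\dots,\sigma_q$ of $G(X)'E$ satisfy
$$\sum_{i\le q}\log(A/\sigma_i)\le qL,\qquad L=Cs(L_0+k)\ge1.$$
Every summand is nonnegative. With $\Lambda=2n^{1/J}L$, at most $q/(2n^{1/J})$ of these singular values are therefore below $Ae^{-\Lambda}$.

*Step 2: successive blocks.* Split the $Jk$ functions into $J$ blocks, with matrices $G_1,\dots,G_J$ as in Step 1. Start from $E_0=\mathbb R^n$. Given $E_{j-1}$, take the singular value decomposition of $G_j'$ restricted to $E_{j-1}$. It gives an orthogonal splitting $E_{j-1}=F_j\oplus E_j$, where $E_j$ corresponds to the singular values below $Ae^{-\Lambda}$.

The space $E_{j-1}$ depends only on earlier blocks, so Step 1 applies conditionally on them. With probability at least $1-J/n^2$,
$$\dim E_J\le n(2n^{1/J})^{-J}<1.$$
On this event, $\mathbb R^n=F_1\oplus\dots\oplus F_J$.

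*Step 3: combining the blocks.* Suppose $\|G_j'v\|\le1$ for every $j$. Write $v=\sum_jv_j$ with $v_j\in F_j$, and put $w_j=v_1+\dots+v_j$ and $w_0=0$. The vector $v-w_{j-1}$ lies in $E_{j-1}$, and $G_j'$ maps $F_j$ and $E_j$ to orthogonal spaces. Therefore
$$Ae^{-\Lambda}\|v_j\|\le\|G_j'(v-w_{j-1})\|\le1+A\|w_{j-1}\|.$$
Since $A\ge1$, we get $1+\|w_j\|\le(1+e^\Lambda)(1+\|w_{j-1}\|)$, and hence $\|v\|\le e^{2J\Lambda}$. Each $G_j$ consists of columns of the full matrix, so the full matrix has $\sigma_{\min}\ge e^{-2J\Lambda}$. ∎

**Proof of Theorem 1.** In each case we choose $m$ with $\eta_m\le e^{-2y}$ and apply Lemma 1. We set $K_0(y)=Jk$ and let $B(y)$ be the reciprocal of the lemma's bound.

*Case (A).* Let $m$ be the smallest power of two with $r^m\le e^{-2y}$, so $m\asymp y$. Use the $k=f\log_2m$ monomials $u_i^{2^l}$ with $i\le f$ and $0\le l<\log_2m$. Their products are exactly the basis of $\mathcal H_m$. Lemma 1 with $s=k$, $L_0=0$ and $J=f+1$ gives the stated $K_0$ and $B$.

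*Case (G).* Let
$$m=\lceil(2y)^{1/\theta}\rceil,\qquad\ell=\Big\lfloor\frac{\theta\log m}{3\log\log m}\Big\rfloor,\qquad\kappa=\lceil m^{1/\ell}\rceil.$$
Then $\kappa\sim(\log m)^{3/\theta}$, and $m\le\kappa^\ell\le2m$ for large $m$. Use the functions $p_{c\kappa^l}(u_i)$ with $i\le f$, $0\le l<\ell$, and integers $1\le c<\kappa$ such that $c\kappa^l<m$. There are $k\le f\ell\kappa$ of them.

We claim that, for $j<\kappa^{l+1}$, $T_j$ is a linear combination of products $\prod_{v=0}^lT_{c_v\kappa^v}$ with $0\le c_v<\kappa$ and $c_l\kappa^l\le j$, and that the absolute coefficients sum to at most $(2\kappa)^l$. This is clear for $l=0$. For $l>0$, write $j=c\kappa^l+j'$ with $0\le j'<\kappa^l$. If $c$ and $j'$ are both positive, then
$$T_j=2T_{c\kappa^l}T_{j'}-T_{c\kappa^l-j'},$$
and the last index has leading digit $c-1$. Iterating expresses $T_j$ through terms $T_{c'\kappa^l}T_{j''}$ with $c'\le c$ and $j''<\kappa^l$, with absolute coefficient sum below $2\kappa$. Induction proves the claim.

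Apply the claim with $l=\ell-1$ and $j<m$. Passing from the $T$'s to the $p$'s multiplies each coefficient by
$$\exp\Big\{-j^\theta+\sum_{v<\ell}(c_v\kappa^v)^\theta\Big\}\le\exp\Big\{\sum_{v\le\ell-2}\kappa^{(v+1)\theta}\Big\}\le e^{4(m/\kappa)^\theta}.$$
Now multiply over coordinates. Each basis element of $\mathcal H_m$ is a combination of products of at most $s=f\ell$ of the chosen functions, with absolute coefficient sum at most $[(2\kappa)^\ell e^{4(m/\kappa)^\theta}]^f$. The matrix of products thus has a right inverse of norm at most $\sqrt n$ times this number, so we may take $L_0=O(m^\theta/\log^3m)$. Lemma 1 with $J=\lceil\log n\rceil$ gives
$$\log B(y)=O\Big(\frac{m^\theta}{\log m\,\log\log m}\Big),\qquad K_0(y)=O\big((\log m)^{2+3/\theta}\big).$$

*Conclusion.* On the event of Lemma 1, for each $h\in\mathcal H$ we can solve $\Pi(\boldsymbol a'\gamma)=\Pi h$ with $\|\gamma\|\le B(y)\|h\|_{\mathcal H}$. By (3), for large $y$,
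$$\sup_U|\boldsymbol a'\gamma-h|\le e^{-2y}\big[1+B(y)(1+M^2)^{K_0(y)/2}\big]\|h\|_{\mathcal H}\le e^{-y}\|h\|_{\mathcal H}.$$
The failure probability $J/n^2$ is eventually below $1/y$. The event depends on $y$ only through $m$, and the failure probabilities are summable over $m$. The Borel–Cantelli lemma gives the almost sure statement. ∎

For the next lemma, fix $d$ and write $\boldsymbol b=\boldsymbol b^d$. Define
$$\langle x,\tilde x\rangle=\mathbb E[e_d(\mu)x(\mu)\tilde x(\mu)],\qquad|x|_d^2=\langle x,x\rangle,$$
with the inner product applied entrywise to vectors. Overlap gives $|x|_d\le\|x\|_2\le\sqrt M|x|_d$. We write $x\lesssim\tilde x$ for $x\le\Gamma^C\tilde x$, where $C$ depends only on the corresponding exponents in the hypotheses.

**Lemma 2.** Let $t\in(0,1]$ and $\Gamma\ge(2M)^{2K}$. Suppose $(a_k)$ and $(b_k^d)$ have norms at most $M$ and are $(\Gamma,t^2)$-complete. Suppose $g$ satisfies the definition of $\mathcal H^\alpha$ with $\Gamma$ in place of $M$, and $1/e_d\in\mathcal H^\beta$. Call $\gamma$ *admissible* if
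$$\|\gamma\|\lesssim t^{\alpha-1},\qquad\|\langle\boldsymbol b,\boldsymbol a'\gamma-g\rangle\|\lesssim t^{\alpha+1}.$$

(a) An admissible $\gamma^*$ exists.

(b) Every admissible $\gamma$ satisfies $\|\boldsymbol a'\gamma-g\|_2\lesssim t^\alpha$ and $|\mathbb E(\boldsymbol a'\gamma-g)|\lesssim t^{\alpha+\beta}$.

(c) Suppose $\widehat\Omega,\widehat\omega,\bar\phi$ are within $\Gamma t^2$ of $\langle\boldsymbol b,\boldsymbol a'\rangle,\langle\boldsymbol b,g\rangle,\mathbb E\boldsymbol a$, respectively. Then the minimiser $\widehat\gamma$ of $\|\widehat\Omega\gamma-\widehat\omega\|^2+t^4\|\gamma\|^2$ is admissible, and $|\bar\phi'\widehat\gamma-\mathbb Eg|\lesssim t^{\alpha+\beta}$.

*Proof.* For $h\in\mathcal H$ and square integrable $x$, completeness gives
$$|\langle h,x\rangle|\le\|h\|_{\mathcal H}\big(\Gamma\|\langle\boldsymbol c,x\rangle\|+t^2|x|_d\big),\qquad\boldsymbol c\in\{\boldsymbol a,\boldsymbol b\}.\tag{5}$$

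(a) Let $\gamma^*$ minimise $|\boldsymbol a'\gamma-g|_d^2+t^2\|\gamma\|^2$, and put $\rho^*=\boldsymbol a'\gamma^*-g$. Approximate $g$ by $h$ as in (1), and approximate $h$ by completeness. This shows that the minimum is $\lesssim t^{2\alpha}$, so $|\rho^*|_d\lesssim t^\alpha$ and $\|\gamma^*\|\lesssim t^{\alpha-1}$.

The first-order condition is $\langle\boldsymbol a,\rho^*\rangle=-t^2\gamma^*$. Apply (5) with $\boldsymbol c=\boldsymbol a$, $x=\rho^*$ and $h=b_S$, whose norm is at most $M^K$. This gives $|\langle b_S,\rho^*\rangle|\lesssim t^{\alpha+1}$ for each of the $2^K\le\Gamma$ sets $S$.

(b) Put $x=\boldsymbol a'(\gamma-\gamma^*)$. Then $|x|_d\le\|x\|_{\mathcal H}\lesssim t^{\alpha-1}$ and $\|\langle\boldsymbol b,x\rangle\|\lesssim t^{\alpha+1}$. Taking $h=x$ and $\boldsymbol c=\boldsymbol b$ in (5) gives $|x|_d^2\lesssim t^{2\alpha}$. Hence $\rho=\boldsymbol a'\gamma-g=x+\rho^*$ satisfies $\|\rho\|_2\lesssim t^\alpha$.

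Next let $h$ approximate $1/e_d$ as in (1), with exponent $\beta$. By (5) and the Cauchy–Schwarz inequality,
$$|\mathbb E\rho|=|\langle1/e_d,\rho\rangle|\le|\langle h,\rho\rangle|+|1/e_d-h|_d\,|\rho|_d\lesssim t^{\beta-1}t^{\alpha+1}+t^\beta t^\alpha.$$

(c) For every $\gamma$,
$$\big\|\widehat\Omega\gamma-\widehat\omega-\langle\boldsymbol b,\boldsymbol a'\gamma-g\rangle\big\|\le\Gamma t^2(1+\|\gamma\|).\tag{6}$$
The objective at $\gamma^*$ is therefore $\lesssim t^{2\alpha+2}$. It follows that $\|\widehat\gamma\|\lesssim t^{\alpha-1}$ and $\|\widehat\Omega\widehat\gamma-\widehat\omega\|\lesssim t^{\alpha+1}$. By (6), $\widehat\gamma$ is admissible. Finally, $|(\bar\phi-\mathbb E\boldsymbol a)'\widehat\gamma|\lesssim t^{\alpha+1}\le t^{\alpha+\beta}$, and (b) applies. ∎

**Proof of Theorem 2.** Take
$$t=N^{-1/4},\qquad\Gamma=B(\tfrac12\log N)+(2M)^{2K}\log N.$$
Then $\log\Gamma=o(\log N/\log\log N)$. By Theorem 1, almost surely all three lists are $(\Gamma,t^2)$-complete for large $N$.

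By Assumption 1, the means of $\widehat\Omega_d$, $\widehat\omega_d$ and $\bar\phi$ are $\langle\boldsymbol b,\boldsymbol a'\rangle$, $\langle\boldsymbol b,g_d\rangle$ and $\mathbb E\boldsymbol a$. Each has mean squared Frobenius error at most $(1+M^2)^{2K}/N$. By Markov's inequality, the hypothesis of Lemma 2(c) holds for both $d$ with probability $1-O(\log^{-2}N)$. Part 1 follows. Part 2 follows from Lemma 2(b), because $\mathbb E[\phi(W)\mid\mu]=\boldsymbol a(\mu)$.

For part 3, let $P_w=\prod_ka_k^{w_k}(1-a_k)^{1-w_k}$. Since $0\le P_w(\mu)\le1$ and $\|P_w\|_{\mathcal H}\le(1+M)^K$, the function $g_dP_w$ meets the requirement on $g$ in Lemma 2. The moment vector formed with $Y1\{W=w\}$ has mean $\langle\boldsymbol b,g_dP_w\rangle$. The mean squared errors of these vectors, summed over $w$, obey the same bound as before. So do those of $\widehat P(w)$.

Write $F(w)=\mathbb E[\tau(\mu)1\{W=w\}]$ and $P(w)=\mathbb P(W=w)$. With probability tending to one, simultaneously for all $w$,
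$$|\widehat F(w)-F(w)|\lesssim t^{\alpha+\beta},\qquad|\widehat P(w)-P(w)|\lesssim t^2.$$
For large $N$ we have $|\tau^*|\le2M\le\log N$, so truncation cannot increase the error. Consequently
$$P(w)|\widetilde\tau(w)-\tau^*(w)|\le|\widehat F(w)-F(w)|+3\log N\,|\widehat P(w)-P(w)|.$$
Summing over the $2^K$ cells proves the first assertion of part 3.

For the second, let $\xi_k\in[-1,1]^f$ collect the $\xi_{kj}$ at the $f$ unit multi-indices, and put $\Phi_K(u)=K^{-1}\sum_{k\le K}\xi_ka_k(u)$. Averaging over the perturbation gives $\mathbb E[\xi_ka_k(u)]=c_1u$ for a constant $c_1>0$. By the strong law, almost surely $\Phi_K(u)\to c_1u$ on a countable dense set. The second derivatives are uniformly bounded, so the convergence holds in $C^1(U)$. Since $U$ is convex, for large $K$,
$$\|\Phi_K(u)-\Phi_K(v)\|\ge\tfrac{c_1}2\|u-v\|.$$

Now hold the perturbation fixed. The vector $V=K^{-1}\sum_k\xi_kW_k$ satisfies $\mathbb E\|V-\Phi_K(\mu)\|^2\le fM^2/K$. A measurable minimiser $\check\mu$ of $\|V-\Phi_K(u)\|$ over $U$ therefore has $\mathbb E\|\check\mu-\mu\|^2\le C/K$. Apply (1) to $g_0$ and $g_1$ with $t=K^{-1/2}$. This gives an $h$ with $\|\tau-h\|_2\le CK^{-\alpha/2}$ and Lipschitz constant at most $CK^{(1-\alpha)/2}$. Thus $h(\check\mu)$ predicts $\tau(\mu)$ with mean squared error $O(K^{-\alpha})$. It is a function of $W$, so $\tau^*(W)$ does at least as well. ∎

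**Proof of Theorem 3.** All outcomes below are conditionally independent Bernoulli variables with the stated means.

*Part 1.* Let $m=\lfloor q^{1/f}\rfloor+1$, and let $\nu$ be the uniform probability measure on $U$. Since $m^f>q$, some $h\in\mathcal H_m$ with $\|h\|_{\mathcal H}=1/4$ is orthogonal in $L^2(\nu)$ to every $a_Sb^1_{S'}$. In particular, $\int h\,d\nu=0$. Give $\mu$ the density $1+h/2$ with respect to $\nu$, and set
$$e_1=\frac1{2+h},\qquad g_0=\tfrac12,\qquad g_1=\tfrac12\pm h.$$
Both $1/e_1=2+h$ and $1/e_0=1+(1+h)^{-1}$ have $\mathcal H$-norm at most $7/3$. The two models therefore belong to $\mathcal P_K(1,1)$.

Their untreated observations have the same law. For treated observations, $e_1(1+h/2)=1/2$, and each conditional cell probability of $(W,Z^1)$ is a combination of the products $a_Sb^1_{S'}$. Orthogonality shows that the sign of $h$ in $g_1$ changes no observable probability. The average effects are $\pm\frac12\int h^2d\nu$.

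Expansion in Legendre polynomials gives $\sup_U|h|\le m^f\|h\|_{L^2(\nu)}$. The coefficients of $h$ in the basis $\prod_iT_{j_i}(u_i/r)$ are at most $2^f\sup_U|h|$ in absolute value. Each of these basis functions has $\mathcal H$-norm at most $(3/r)^{fm}$. Hence $1/4\le e^{Cm}\|h\|_{L^2(\nu)}$, and $m\le2q^{1/f}$ gives the result.

*Part 2.* Let $\varepsilon=c_0/(KN^{1/4})$ for a small constant $c_0$. In model $\kappa\in\{1,2\}$, let $\mu=(s\kappa\varepsilon,0,\dots,0)$ for a random sign $s$, with
$$\mathbb P(s,D=1)=\frac14,\quad\mathbb P(s,D=0)=\frac14\Big(1+\frac{s\varepsilon^\beta}{4\kappa}\Big),\quad g_0=\frac12,\quad g_1=\frac12+\frac{s\varepsilon^\alpha}{4\kappa}.$$
The average effect is $\varepsilon^{\alpha+\beta}/(32\kappa^2)$.

Each $1/e_d$ has the form $c_1+sc_2$ with $|c_1|\le3$ and $|c_2|\le\varepsilon^\beta$. To verify (1) with exponent $\beta$, use the constant $c_1$ when $t\ge\varepsilon$. When $t<\varepsilon$, use $c_1+c_2u_1/(\kappa\varepsilon)$, which is exact on the support and has norm at most $6t^{\beta-1}$. The same argument applies to $g_d$ with exponent $\alpha$. Both models thus lie in $\mathcal P_K(\alpha,\beta)$.

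Fix an observable cell $(d,w,z,y)$. Write the probability of $(W,Z^d)=(w,z)$ at $\mu=(x,0,\dots,0)$ as $P^0L(x)$, with $L(0)=1$. The function $L$ is a product of $2K$ factors, each equal to one at zero and with bounded first and second derivatives. Hence $|L'|\le CK$ and $|L''|\le CK^2$ for $|x|\le2\varepsilon$. For some $v\in[-\frac12,\frac12]$ not depending on $\kappa$, the cell has probability
$$\frac{P^0}8\sum_{s=\pm1}\Big(1+\frac{sv}\kappa\Big)L(s\kappa\varepsilon)=\frac{P^0}4\big[1+v\varepsilon L'(0)+O(K^2\varepsilon^2)\big].$$
For small $c_0$ this is at least $P^0/8$. The chi-squared divergence between the two observable laws is therefore at most $CK^4\varepsilon^4=Cc_0^4/N$.

For small $c_0$, the two sample distributions are thus within $1/2$ in total variation. Any test between them errs with probability at least $1/4$ under one of them. Apply this to the test that selects the average effect nearest to $\check\tau$. ∎

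**Proof of Proposition 1.** Choose $c$ so that $K_0(y)\le K$. Theorem 1 and a union bound give the probability statement. Apply Lemma 2(c) to the population moments, with $t=e^{-y/2}$ and $\Gamma=B(y)+(2M)^{2K}=e^{o(y)}$. This produces a functional of the observable law that lies within $e^{-(\alpha+\beta)y/2+o(y)}$ of $\bar\tau$ in every model considered. The triangle inequality completes the proof. ∎

**Proof of Proposition 2.** Call a pair of groups *spoiled* if, in either graph, an edge joins two of its outcomes or joins one of them to $D$ or $Y^d$. Each graph has at most $2\Delta$ edges of the second kind. It has at most $K\Delta$ edges between auxiliary outcomes, and each of these falls within one pair of groups with probability at most $1/I$. The expected number of spoiled pairs is thus at most $2\Delta(2+K_N^*)=o(I)$. With probability tending to one, fewer than half are spoiled.

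Condition on the division. Every unspoiled pair satisfies Assumption 1. Theorem 1 is uniform in the baselines, so each group fails to be complete with probability $O(1/\log N)$. The sampling event in the proof of Theorem 2 fails for an unspoiled pair with probability $O(\log^{-2}N)$. Since $I\le\sqrt{\log N}$, all unspoiled estimates obey part 1 of Theorem 2 with probability tending to one. The median then obeys it too. ∎

**Proof of Proposition 3.** Work on the event used in the proof of Theorem 2, with the same $t$ and $\Gamma$. Every fixed power of $\Gamma$ is $o(H_N)$.

Since $\alpha=1$, applying (1) at $t^2$ and then completeness gives a $\gamma_d$ with $\|\gamma_d\|\le\Gamma M$ and $\|\boldsymbol a'\gamma_d-g_d\|_2\le2Mt^2$. By (6), $\gamma_d\in\mathcal G_d$ for large $N$. Also $|\bar\phi'\gamma_d-\mathbb Eg_d|\lesssim t^2$. Hence $\bar\tau\in\mathrm{CI}$.

Conversely, (6) shows that every $\gamma\in\mathcal G_d$ is admissible with $H_N$ in place of $\Gamma$. Lemma 2(b) and $\|\bar\phi-\mathbb E\boldsymbol a\|\le\Gamma t^2$ then give $|\bar\phi'\gamma-\mathbb Eg_d|\le H_N^Ct^{1+\beta}$. This proves the bound on the length. ∎

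## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Anderson, J., Belkin, M., Goyal, N., Rademacher, L., and Voss, J. (2014). The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. arXiv:1311.2891.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. arXiv:1311.3651.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356.

Chernozhukov, V., Fernández-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica*, 81:535–580.

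Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

Deaner, B., Hsiang, C.-W., and Zeleneev, A. (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Feng, Y. (2026). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. J. (2023). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216.

Hunt, B. R., Sauer, T., and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238.

Imbens, G., Kallus, N., and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: from two-way fixed effects to factor models. arXiv:2108.03849.

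Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993.

Tian, W. (2023). Individual causal inference using panel data with multiple outcomes. arXiv:2306.01969.

Zhou, Y., Tang, D., Kong, D., and Wang, L. (2020). The promises of parallel outcomes. arXiv:2012.05849.
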